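# The Information Velocity of Packet-Erasure Links with Memory

Claude

*Autonomous unpublished manuscript*

**Abstract**—A periodic packet stream is relayed over a long cascade of packet-erasure links. The links are mutually independent and share one stationary erasure law, whose dependence over time is arbitrary. We bound the information velocity (IV) from both sides by the same functional of a single link, evaluated at gaps to capacity that differ by a universal factor. We then determine exactly the critical rate below which the IV is positive and above which it is zero. This rate can be strictly below capacity. At every rate other than the critical one, in-order retransmission is optimal, even among codes that know all erasures in advance. For links that alternate between independent erasure bursts and erasure-free runs of finite means, a stream below capacity has positive IV if and only if the burst length $X$ satisfies $\int_0^\infty x^{1/3}\Pr(X>x)^{2/3}dx<\infty$. Hence there are links on which a single packet travels at positive velocity and no stream does. The same integral condition is shown to be necessary and sufficient for linear growth in planar last-passage percolation with i.i.d. nonnegative weights.

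## I. Introduction

Vehicle platoons, sensor chains and device-to-device networks carry data over many short wireless hops. Their latency depends on how much delay each further hop adds. Losses on such hops tend to come in bursts, caused by shadowing, blockage, interference or sleep cycles, and the bursts span many time scales.

The *information velocity* (IV) is the largest ratio of hops to time at which delivery remains reliable. The term is due to Polyanskiy (see [2]). Positivity was proved for binary symmetric channels in [3], [4], and for streams over Gaussian channels with feedback in [5]. More recent work treats growing messages over binary erasure channels [6] and a multi-letter characterization [7]. Domanovitz, Philosof and Khina [1] found the IV of a stream of rate $\lambda$ that is retransmitted in order over links with independent and identically distributed (i.i.d.) erasures of probability $p$. It equals $1-p/(1-\lambda)$, and so is positive at all rates below capacity. Their derivation uses Burke's theorem, which is unavailable for general erasures with memory.

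With memory, even the positivity of the IV is unclear. Stochastic network calculus gives linear delay growth for independent links under exponential-moment assumptions [8], while its heavy-tailed bounds are superlinear [9]. For tandem queues with i.i.d. service times $X$, linear growth is a question about last-passage percolation [10], [11]. There, $\mathbb E X^2<\infty$ is necessary and $\int\Pr(X>x)^{1/2}dx<\infty$ is sufficient [12], [13]. Ganguly, Ginsburg and Nam [14] showed that a finite second moment is not sufficient. We are not aware of an earlier exact criterion, even in that special case.

This work treats independent links with an arbitrary common stationary erasure law. No mixing, Markov or moment assumption is made. The results are as follows.

- *The size of the IV.* The delay per hop is bounded above and below by one single-link functional, with universal constants (Th. IV.1).
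- *The critical rate.* The convergence of an explicit series determines the rate at which the IV vanishes. Away from this rate, coding and reordering do not increase the IV (Th. IV.2).
- *Sharp tail conditions.* For renewal bursts (Corol. V.2), and for tandem queues and last-passage percolation (Th. VI.1), the exact condition is
$$\int_0^\infty x^{1/3}\Pr(X>x)^{2/3}\,dx<\infty. \tag{1}$$

The proofs are geometric. Delay is governed by the worst cut, which is a monotone curve in the link–time plane. A cut can bend to pass through outages. Bending by an angle $1/m$ at one scale costs $1/m^2$, and all scales draw on one bounded budget. Our upper bound on delay combines a square-function estimate of the kind introduced by Jones [15] with tube counting in the spirit of [16]. Our lower bound builds a cut scale by scale, an idea taken from [14]. We carry it out with only a constant loss and under arbitrary dependence within each link.

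Sec. II describes the setup, and Sec. III disposes of the single-packet case. Sec. IV states and proves the main theorems. Sec. V evaluates them for specific links, Sec. VI treats tandem queues, and Sec. VII discusses what remains open.

### A. Notation

We write $\mathbb N=\{1,2,\dots\}$, $[n]=\{1,\dots,n\}$ and $y^+=\max(y,0)$. For a sequence $z$ and integers $s\le t$, let $z(s,t]=\sum_{s<u\le t}z(u)$. The letters $c$ and $C$ denote positive constants that may change between appearances. A *universal* constant depends on nothing.

## II. Communication Setup

*Source stream.* Fix a rate $\lambda\in(0,1]$. Packet $i\in\mathbb N$ is generated in slot $\lceil i/\lambda\rceil$. The packets are independent, and each consists of $b$ uniform bits.

*Cascade of erasure links.* Link $k\in[r]$ leads from node $k$ to node $k+1$. It delivers its input in slot $t$ if $\xi_k(t)=1$, and erases it if $\xi_k(t)=0$. The sequences $\xi_1,\xi_2,\dots$ are independent copies of a stationary sequence $\xi=(\xi(t))_{t\in\mathbb Z}$ with mean $q>0$, and are independent of the packets. For ergodic $\xi$, the capacity is $q$ packets per slot; ergodicity is not used below. A relay can use what it receives from the next slot onward.

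*In-order retransmission.* As in [1], each node repeats its oldest undelivered packet until it is acknowledged. Buffers are unlimited and initially empty.

*Codes.* In a code, each node sends $b$ bits in every slot. These are an arbitrary function of the data available to the node and of the entire erasure pattern of the cascade, including its future. The receiver also knows the pattern. In-order retransmission is a special case, since the pattern determines which slots are idle.

*Information velocity.* Let $P_e(r,N)$ be the supremum, over packets, of the probability that node $r+1$ fails to recover the packet within $N$ slots. A velocity $\alpha>0$ is achievable if $P_e(r,\lfloor r/\alpha\rfloor)\to0$ as $r\to\infty$. The supremum of the achievable velocities, taken as $0$ if there are none, is denoted by $V(\lambda)$ for in-order retransmission and by $V^*(\lambda)$ for codes. Thus $V\le V^*$, and $1/V$ is the delay per hop.

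## III. Single-Packet Transmission

For one packet, memory causes no difficulty.

**Proposition III.1.** *A single packet that is retransmitted until acknowledged has IV $1/\mathbb E\tau$, where $\tau=\min\{t\ge1:\xi(t)=1\}$.*

*Proof:* The time at which the packet reaches a link is independent of that link, which is stationary. The times spent on successive links are therefore i.i.d. copies of $\tau$. The law of large numbers gives the claim, also when $\mathbb E\tau=\infty$. ∎

## IV. Positive Arrival Rate

### A. Main Results

Let $z$ be a stationary real sequence and let $\eta>0$. An *$L$-shortfall* is an interval $(s,t]$ with $t-s\le L$ and $z(s,t]>\eta L$. Let $H(L,m)$ be the probability that some $L$-shortfall ends in $[mL]$. Define
$$T(z,\eta)=\inf\Big\{\sum_{j\ge0}2^jH(2^j,m_j)\ :\ m_j\in\mathbb N,\ \sum_{j\ge0}m_j^{-2}\le1\Big\}. \tag{2}$$
For the link, write $T(\eta)=T(q-\xi,\eta)$. An $L$-shortfall is then an interval of at most $L$ slots in which deliveries fall more than $\eta L$ below their mean.

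Put $a_j=2^jH(2^j,1)$. Since $H(L,1)\le H(L,m)\le mH(L,1)$,
$$\sum_j a_j\ \le\ T(z,\eta)\ \le\ 2\Big(\sum_j a_j^{2/3}\Big)^{3/2}. \tag{3}$$
For the upper bound take $m_j=\lceil a_j^{-1/3}(\sum_i a_i^{2/3})^{1/2}\rceil$, after perturbing any $a_j$ that vanish.

**Theorem IV.1.** *There is a universal constant $K$ such that, for every stationary $\xi$ and every $\lambda=q-\varepsilon\in(0,q)$,*
$$1+\frac{\varepsilon}{2\lambda}\,T(K\varepsilon)\ \le\ \frac1{V^*(\lambda)}\ \le\ \frac1{V(\lambda)}\ \le\ 1+\frac{\varepsilon}{\lambda}\Big(T(\varepsilon/K)+1\Big).$$

The second theorem involves no unspecified constant. Call a block of $L$ slots an *outage at rate $\lambda$* if it delivers fewer than $\lambda L$ packets. Let $B_\lambda(L,m)$ be the probability that at least one of $m$ consecutive blocks is an outage. Define
$$\Gamma(\lambda)=\sum_{j\ge0}\ \inf_{m\in\mathbb N}\Big[\frac1{m^2}+2^jB_\lambda(2^j,m)\Big], \tag{4}$$
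which is nondecreasing in $\lambda$, and let $\lambda^*=\sup\{\lambda\in[0,1]:\Gamma(\lambda)<\infty\}$.

**Theorem IV.2.** *For every stationary $\xi$,*
$$V(\lambda)=V^*(\lambda)>0\ \text{ if }0<\lambda<\lambda^*,\qquad V(\lambda)=V^*(\lambda)=0\ \text{ if }\lambda^*<\lambda\le1 .$$

The rest of this section proves both theorems.

### B. Reduction to Cuts

Relabel slot $t+k-1$ of link $k$ as slot $t$. This preserves the joint law of the links, makes the relays instantaneous, and replaces the deadline $N$ by $N-r$. Define the minimal cut
$$F_r(s,t)=\min_{s=t_0\le t_1\le\dots\le t_r=t}\ \sum_{k=1}^r\xi_k(t_{k-1},t_k].$$
Set $\varphi(r,t)=\mathbb EF_r(0,t)$ and $W_r(\lambda)=\sup_{t\ge0}\,[\lambda t-F_r(-t,0)]$. The next lemma collects standard min-plus and cut-set facts (cf. [8], [11]).

**Lemma IV.1.**

1. *For $x\ge0$, $F_r(0,\lceil xr\rceil)/r$ converges in $L^1$ to a constant $f(x)\le qx$. The function $f$ is $1$-Lipschitz, and the convergence is uniform over bounded sets of $x$.*
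2. $1/V^*(\lambda)\ge1+\sup_{x\ge0}\,[x-f(x)/\lambda]$.
3. *If $\Pr(W_r(\lambda)>\rho r)\to0$, then $1/V(\lambda)\le1+\rho/\lambda$.*

*Proof:* 1) $F_r(0,t)$ is nondecreasing and $1$-Lipschitz in $t$, and $\varphi(r,t)\le qt$. Concatenating cuts shows that $\varphi(r,\lceil xr\rceil)$ is subadditive in $r$, so $f(x)=\lim\varphi(r,\lceil xr\rceil)/r$ exists. For fixed $r_0$, concatenation also bounds $F_r(0,\lceil xr\rceil)$ by $O(1)$ plus a sum of $\lfloor r/r_0\rfloor$ independent copies of $F_{r_0}(0,\lceil xr_0\rceil)$. Hence $\mathbb E(F_r/r-f(x))^+\to0$. Together with convergence of the means, this gives convergence in $L^1$. Uniformity follows from the Lipschitz property.

2) Fix the erasure pattern and a cut $0=t_0\le\dots\le t_r=t$. The outputs of link $k$ up to slot $t_{k-1}$ are determined by what node $k$ has by that slot. By induction on $k$, the receiver's observations up to slot $t$ are determined by the outputs of the links $k$ during $(t_{k-1},t_k]$. They therefore carry at most $bF_r(0,t)$ bits.

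Let $\alpha$ be achievable, let $\delta=1/\alpha-1$, and take $t=\lceil xr\rceil$ with $x>\delta$. Then $\lambda(x-\delta)r+O(1)$ packets are due by slot $t$. Fano's inequality, applied to each of them, gives $\lambda(x-\delta)\le f(x)$. For $x\le\delta$ this inequality is trivial.

3) Let $D_k(t)$ count the packets delivered by link $k$ up to slot $t$, with $D_0(t)=\lfloor\lambda t\rfloor$. Then $D_k(t)=\min\{D_{k-1}(t),\,D_k(t-1)+\xi_k(t)\}$. Iterating,
$$D_r(t)=\min_{0\le s\le t}\,[\lfloor\lambda s\rfloor+F_r(s,t)].$$
By stationarity, a packet is delayed by more than $r+d$ slots with probability at most $\Pr(W_r(\lambda)>\lambda d-1)$. ∎

### C. Achievability

We first bound the total bending of a curve over all scales. Let $\psi:\mathbb R\to\mathbb R$ be Lipschitz with $\psi'\in L^2$. For $\ell$ a power of two, let $\omega_{\ell,i}$ be the sum of
$$|\psi((i+1)\ell)-2\psi(i\ell)+\psi((i-1)\ell)|$$
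and the largest deviation of $\psi$ from its chord on $[i\ell,(i+1)\ell]$. Put $\mathcal E_\ell=\ell^{-1}\sum_i\omega_{\ell,i}^2$. The following is a form of Jones's estimate [15].

**Lemma IV.2.** $\sum_\ell\mathcal E_\ell\le144\,\|\psi'\|_2^2$.

*Proof:* Write the Haar decomposition $\psi'=\sum_{n\in\mathbb Z}\Delta_n$. Here $\Delta_n$ is constant on dyadic intervals of length $2^n$ and has mean zero on those of length $2^{n+1}$. Its sequence of values has Euclidean norm $2^{-n/2}\|\Delta_n\|_2$.

Let $\ell=2^p$. The second difference at $i\ell$ is $\ell$ times the jump of $\sum_{n\ge p}\Delta_n$ there. The jumps of $\Delta_n$ have Euclidean norm at most $2\cdot2^{-n/2}\|\Delta_n\|_2$. The deviation from the chords is the primitive of $\sum_{n<p}\Delta_n$. For $n<p$, the suprema of the absolute primitive of $\Delta_n$ over the intervals $[i\ell,(i+1)\ell]$ have Euclidean norm at most $2^{n/2}\|\Delta_n\|_2$. Therefore
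$$\sqrt{\mathcal E_\ell}\le2\sum_n2^{-|n-p|/2}\|\Delta_n\|_2 .$$
Since $\sum_{n}2^{-|n|/2}<6$, Young's inequality and orthogonality complete the proof. ∎

**Lemma IV.3.** *There is a universal constant $K_0$ with the following property. Let $z_1,z_2,\dots$ be independent copies of a stationary real sequence $z$, and let $\Lambda>T(z,\eta)$ be an integer. Put $n=\Lambda r$ and*
$$G_r=\max_{0\le t_0\le\dots\le t_r\le n}\ \sum_{k=1}^r z_k(t_{k-1},t_k].$$
*Then $\mathbb E(G_r-K_0\eta n)^+=o(n)$ as $r\to\infty$.*

*Proof:* We refer to $z_k$ as row $k$.

*Step 1: Scales.* Choose a sequence $(m_j')$, admissible in (2), such that $H_j=H(2^j,m_j')$ satisfies $\sum_j2^jH_j\le\Lambda$. Let $m_j\ge1$ be the largest power of two with $m_j\le m_j'$ and $m_j^22^jH_j\le\Lambda$. By maximality, $m_j^{-2}\le4(m_j'^{-2}+2^jH_j/\Lambda)$. With $g_j=m_j2^j$ and $\ell_j=m_j^22^j$, we obtain
$$\sum_jm_j^{-2}\le8,\qquad H(2^j,m_j)\le\Lambda/\ell_j,\qquad g_j^2=2^j\ell_j. \tag{5}$$

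*Step 2: Types.* Fix $t_0\le\dots\le t_r$. The rows with $z_k(t_{k-1},t_k]\le2\eta\max(t_k-t_{k-1},\Lambda)$ contribute at most $4\eta n$ in total. Give every other row the type $j$ for which $\eta2^j<z_k(t_{k-1},t_k]\le\eta2^{j+1}$. Then $2^j>\max(t_k-t_{k-1},\Lambda)$, so this row has a $2^j$-shortfall ending at $t_k$. If $\nu_j$ is the number of rows of type $j$, then
$$\eta^{-1}\sum_kz_k(t_{k-1},t_k]\le4n+2\sum_{j:\,2^j>\Lambda}2^j\nu_j. \tag{6}$$

Let $\psi$ be the piecewise linear function through $(0,0)$ and the points $(\Lambda k+t_k,\,t_k)$, $k\in[r]$, extended as a constant on both sides. These points have first coordinate in $[0,2n]$. Also $0\le\psi'\le1$, so $\|\psi'\|_2^2\le n$.

*Step 3: Tubes at one scale.* Fix $j$ with $2^j>\Lambda$. Write $g=g_j$ and $\ell=\ell_j$, so that $\Lambda\le g\le\ell$, and let $I=\lceil2n/\ell\rceil$. A *tube* is given by integers $d_0,\dots,d_{I-1}\ge2$ and $y_{-1}=y_0=0,y_1,\dots,y_I$ satisfying
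$$|y_{i+1}-2y_i+y_{i-1}|\le d_i,\qquad0\le g(y_{i+1}-y_i)\le2\ell .$$
Its $i$th piece consists of the points within vertical distance $d_ig$ of the segment from $(i\ell,gy_i)$ to $((i+1)\ell,gy_{i+1})$. Its size is $D=\sum_id_i$. There are at most $\prod_i(2d_i+1)$ tubes with given $(d_i)$. The graph of $\psi$ over $[0,2n]$ lies in the tube
$$y_i=\lfloor\psi(i\ell)/g\rfloor,\qquad d_i=\lceil\omega_{\ell,i}/g\rceil+2. \tag{7}$$

For $k\in[r]$ and $v\in\mathbb Z$, define the cell
$$\{(\Lambda\kappa+t,\,t):\ k-1<\kappa\le k,\ vg<t\le(v+1)g\}.$$
Mark it if row $k$ has a $2^j$-shortfall ending in $(vg,(v+1)g]$. By (5), this has probability at most $\Lambda/\ell$.

The cells are disjoint and have area $\Lambda g$. Each has height $g$ and width at most $2g$. A cell that meets the $i$th piece of a tube therefore lies in a fixed parallelogram of area
$$(\ell+4g)\cdot2(d_i+5)g\le35\,d_i\ell g .$$
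Hence the expected number of marked cells meeting a given tube is at most $35D$.

Let $\nu$ be the number of *rows* that have a marked cell meeting the tube. It is a sum of independent indicators, whatever the dependence within a row. Thus $\mathbb Ee^{\nu}\le e^{35(e-1)D}\le e^{61D}$. Let $Z_j$ be the supremum of $\nu-65D$ over all tubes. Then
$$\mathbb EZ_j^+\le\mathbb Ee^{Z_j}\le\Big(\sum_{d\ge2}(2d+1)e^{-4d}\Big)^I\le1 .$$

Every row of type $j$ has a marked cell meeting the tube (7). So, simultaneously for all $t_0\le\dots\le t_r$,
$$\nu_j\le195\,I+\frac{65}{g}\sum_{i=0}^{I-1}\omega_{\ell,i}+Z_j .$$
Put $w_j=2^j(2n/\ell_j+1)\ge2^jI$. The Cauchy–Schwarz inequality and $g^2=2^j\ell$ give
$$2^j\nu_j\le195\,w_j+65\sqrt{w_j\,\mathcal E_{\ell_j}}+2^jZ_j^+. \tag{8}$$

*Step 4: Summation over scales.* Fix $\theta\in(0,1)$, and consider first the scales with $2^j\le\theta n$. By (5), $\sum_jw_j\le18n$ over these scales. Among the $j$ that share a value $\ell_j=\ell$, the numbers $w_j$ are proportional to $2^j$. Consequently
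$$\sum_{j:\,\ell_j=\ell}\sqrt{w_j}\le4\Big(\sum_{j:\,\ell_j=\ell}w_j\Big)^{1/2}.$$
The Cauchy–Schwarz inequality over $\ell$ and Lemma IV.2 now yield
$$\sum_j\sqrt{w_j\,\mathcal E_{\ell_j}}\le4\sqrt{18n\cdot144n}.$$

For $2^j>\theta n$, bound $\nu_j$ by the number $\bar\nu_j$ of rows with a $2^j$-shortfall ending in $[n]$. Its mean is at most $r(1+1/\theta)H_j$. By (6) and (8), for a universal $K_0$,
$$G_r/\eta\le K_0n+2\sum_{\Lambda<2^j\le\theta n}2^jZ_j^++2\sum_{2^j>\theta n}2^j\bar\nu_j .$$
The second term has mean at most $4\theta n$. The third has mean $o(n)$, since $\sum_j2^jH_j<\infty$. Let $r\to\infty$ and then $\theta\to0$. ∎

**Corollary IV.1.** *Let $K\ge2K_0$ and $\lambda=\lambda'-K\eta\in(0,1]$. If $\Lambda>T(\lambda'-\xi,\eta)$ is an integer, then $\Pr(W_r(\lambda)>K\eta\Lambda r)\to0$.*

*Proof:* Take $z_k=\lambda'-\xi_k$ and $n=\Lambda r$. Let $G^{(i)}$ be the analogue of $G_r$ for the time window $[-in,-(i-1)n]$, and put $U_i=(G^{(i)}-K\eta n/2)^+$. The sequence $(U_i)$ is stationary. By the maximal ergodic inequality and Lemma IV.3,
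$$\Pr\Big(\sup_i\frac{U_1+\dots+U_i}{i}>\frac{K\eta n}2\Big)\le\frac{2\,\mathbb EU_1}{K\eta n}\to0 .$$
Outside this event, $G^{(1)}+\dots+G^{(i)}\le K\eta ni$ for all $i$. For $(i-1)n<t\le in$, splitting a cut among the windows gives
$$\lambda t-F_r(-t,0)\le G^{(1)}+\dots+G^{(i)}-K\eta t\le K\eta n. \qquad∎$$

### D. Converse

We now construct a cut that passes through many outages. Consider independent copies of a stationary sequence, again called rows. For each $j$, suppose that a shift-invariant rule marks certain intervals of a row, each of length at most $2^j$, as having type $j$. Let $P_j(m)$ be the probability that an interval of type $j$ ends in $[m2^j]$.

Given $\Lambda>0$, define
$$m_j=\min\{m\in\mathbb N:\ m^22^jP_j(m)\ge\Lambda\},$$
with $m_j=\infty$ if $P_j\equiv0$. Call a finite set $\mathcal J$ of scales *$\Lambda$-rich* if $1/8\le\sum_{j\in\mathcal J}m_j^{-2}\le1$ and every $m_j$, $j\in\mathcal J$, is finite.

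**Lemma IV.4.**

1. *If the infimum in (2), with $P_j(m)$ in place of $H(2^j,m)$, exceeds $\Lambda$, then a $\Lambda$-rich set exists.*
2. *If $\sum_j\inf_m[m^{-2}+2^jP_j(m)]=\infty$, then for every $\Lambda$ there are $\Lambda$-rich sets with arbitrarily large minimum.*

*Proof:* For $2\le m_j<\infty$, minimality gives $2^jP_j(m_j-1)<\Lambda(m_j-1)^{-2}$. Also $(m_j-1)^{-2}\le4m_j^{-2}$.

If $\sum_jm_j^{-2}<1/4$, the sequence $(m_j-1)$ is admissible in (2), once its infinite entries are replaced by large enough integers. Its value is at most $\Lambda$. Hence $\sum_jm_j^{-2}\ge1/4$ in case 1.

If $\sum_jm_j^{-2}<\infty$, only finitely many $m_j$ equal $1$, and the other terms of the series in case 2 are at most $4(1+\Lambda)m_j^{-2}$. Hence every tail of $\sum_jm_j^{-2}$ diverges in case 2.

In either case, take one term that is at least $1/8$ if there is one. Otherwise, add terms until their sum first reaches $1/8$. ∎

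**Lemma IV.5.** *There is a universal $c_0>0$ with the following property. Let $\Lambda$ be rational and let $\mathcal J$ be $\Lambda$-rich. For all multiples $R$ of some integer, one can select rows $0<k_1<\dots<k_M<R$ and, in each row $k_i$, a marked interval $(s_i,t_i]$ of some type $j_i\in\mathcal J$, so that*
$$\mathbb E\sum_{i=1}^M2^{j_i}\ge c_0\Lambda R. \tag{9}$$
*Moreover, with $k_0=t_0=0$, $k_{M+1}=R$ and $s_{M+1}=\Lambda R\in\mathbb N$, for $0\le i\le M$,*
$$0\le s_{i+1}-t_i\le2\Lambda(k_{i+1}-k_i),\qquad k_{i+1}-k_i\ge2^{\min\mathcal J}/\Lambda. \tag{10}$$
*The selection depends only on these $R$ rows and on independent randomness.*

*Proof:*

*Step 1: Separating the scales.* Put $\ell_j=m_j^22^j$, so that $P_j(m_j)\ge\Lambda/\ell_j$ and $\ell_j\ge\Lambda$. Group the $j\in\mathcal J$ by the value of $\lfloor\log_2\ell_j\rfloor$. Since $m_j^{-2}=2^j/\ell_j$, the largest $j$ in a group carries at least a quarter of the group's sum of $m_j^{-2}$. Keep only these $j$. Then keep only the residue class of $\lfloor\log_2\ell_j\rfloor$ modulo $5$ with the largest sum.

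The remaining scales satisfy $\sum_jm_j^{-2}\ge1/160$, and their $\ell_j$ differ by factors of at least $16$. Define
$$n_j=3\lceil50\ell_j/\Lambda\rceil\in[150\,\ell_j/\Lambda,\ 153\,\ell_j/\Lambda].$$
These integers differ by factors of at least $15$, so
$$\sum_{i:\,n_i>n_j}\frac1{n_i}\le\frac1{14n_j}. \tag{11}$$
Let $R$ be a multiple of every $n_j$ and of the denominator of $\Lambda$.

*Step 2: The construction.* Start with nothing selected, and process the scales in decreasing order of $n_j$. At any stage the selected rows divide $(0,R]$ into gaps $(k_i,k_{i+1}]$. A gap has *slope* $\sigma=(s_{i+1}-t_i)/(k_{i+1}-k_i)$ and *chord* $\chi(k)=t_i+\sigma(k-k_i)$. It is *frozen* if $|\sigma-\Lambda|>\Lambda/2$.

At the start of stage $j$, divide the rows into consecutive groups of $n_j$. A group is *available* if it contains no selected row and lies in an unfrozen gap. The chords are held fixed during the stage.

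In each available group, test the rows of its middle third one at a time, and stop at the first acceptance. Row $k$ can be accepted only if it has an interval of type $j$ ending in
$$\big(\lfloor\chi(k)\rfloor,\ \lfloor\chi(k)\rfloor+m_j2^j\big].$$
An independent coin lowers the conditional acceptance probability, given the history, to exactly $1/n_j$. On acceptance, select the row and one such interval. On rejection, record only that the row was rejected.

We check that this acceptance probability is available. Each possible history is an intersection of events, each of which concerns one row and its coins. Given the history, a row in an available group is therefore conditioned only on its own earlier rejections, at most one per stage. By (11), that event has probability at least $1-1/(14n_j)$. The required interval thus exists with conditional probability at least
$$\Lambda/\ell_j-1/(14n_j)\ge1/n_j .$$
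Each available group yields a selection with conditional probability $1-(1-1/n_j)^{n_j/3}\ge1/4$.

*Step 3: Few rows are frozen.* Both endpoints of a new interval lie within $m_j2^j$ of the old chord. Every new gap has length at least $n_j/3$. Its slope $\sigma'$ therefore differs from the slope $\sigma$ of its parent gap by
$$|\sigma'-\sigma|\le6m_j2^j/n_j\le\Lambda/(25m_j).$$
Only unfrozen gaps are divided, so all slopes stay in $(0,2\Lambda)$. This and the bound on the gap lengths prove (10).

Let $\Phi$ be the sum over all gaps of the length times $(\sigma-\Lambda)^2$. Initially $\Phi=0$. When a gap is divided, the sum over its parts of the length times $\sigma'-\sigma$ equals minus the total length of the inserted intervals. Stage $j$ inserts at most $R/n_j$ intervals, each of length at most $2^j$. Expanding the square and using $2|\sigma-\Lambda|\le\Lambda$, this stage increases $\Phi$ by at most
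$$\frac{R\Lambda^2}{625\,m_j^2}+\Lambda\,\frac{R\,2^j}{n_j}\le\frac{R\Lambda^2}{100\,m_j^2}.$$
Hence $\Phi\le R\Lambda^2/100$ throughout, and the frozen gaps have total length at most $R/25$.

*Step 4: Counting.* By (11) and Step 3, at least $(1-\frac1{14}-\frac1{25})R/n_j\ge R/(2n_j)$ groups are available at stage $j$. Therefore
$$\mathbb E\sum_i2^{j_i}\ge\sum_j\frac{R\,2^j}{8n_j}\ge\frac{\Lambda R}{8\cdot153\cdot160}. \qquad∎$$

To obtain a cut, apply Lemma IV.5 to the even-numbered links of a cascade of $2R$ links. The cut follows the selected intervals. Between two of them, it takes a minimal cut through the $k_{i+1}-k_i$ odd-numbered links that lie in between. Those links are independent of the selection, so
$$\varphi(2R,\Lambda R)\le\mathbb E\Big[\sum_{i=1}^M\xi_{2k_i}(s_i,t_i]+\sum_{i=0}^M\varphi(k_{i+1}-k_i,\ s_{i+1}-t_i)\Big]. \tag{12}$$

### E. Proofs of the Main Results

*Proof of Th. IV.1:* Let $K=\max(2K_0,2/c_0)$. For the upper bound, assume $T(\varepsilon/K)<\infty$. Apply Corol. IV.1 with $\lambda'=q$, $\eta=\varepsilon/K$ and $\Lambda=\lfloor T(\eta)\rfloor+1$, and then part 3 of Lemma IV.1.

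For the lower bound, let $\eta=K\varepsilon$ and take a rational $\Lambda\in(0,T(\eta))$. Mark the $2^j$-shortfalls of $q-\xi$ as type $j$. By Lemma IV.4, a $\Lambda$-rich set exists. In (12), a selected interval contributes less than $q(t_i-s_i)-\eta2^{j_i}$, and $\varphi(k,t)\le qt$. By (9),
$$\varphi(2R,\Lambda R)\le(q-c_0\eta)\Lambda R\le(\lambda-\varepsilon)\Lambda R .$$
Thus $f(\Lambda/2)\le(\lambda-\varepsilon)\Lambda/2$, and part 2 of Lemma IV.1 gives $1/V^*(\lambda)\ge1+\varepsilon\Lambda/(2\lambda)$. Let $\Lambda\uparrow T(\eta)$. If $T(\eta)=0$, use $x=0$ in that lemma instead. ∎

*Proof of Th. IV.2:*

*Positivity below $\lambda^*$.* Choose $\lambda'\in(\lambda,\lambda^*)$. Let $\eta=(\lambda'-\lambda)/K$, and take $a\in\mathbb N$ with $2^{-a}\le\eta/2$. For $j\ge a$, divide time into blocks of length $2^{j-a}$.

Since $\lambda'-\xi\le1$, a $2^j$-shortfall of $\lambda'-\xi$ still has positive sum after its incomplete end blocks are removed. It therefore contains a block that is an outage at rate $\lambda'$. Hence
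$$H(2^j,m)\le B_{\lambda'}(2^{j-a},\,2^{a+1}m).$$

Because $\Gamma(\lambda')<\infty$, there are integers $m_j'$ for which $\sum_jm_j'^{-2}$ and $\sum_j2^jB_{\lambda'}(2^j,m_j')$ both converge. Take $m_j=\lfloor m'_{j-a}/2^{a+1}\rfloor$ for all sufficiently large $j$. Choose the finitely many remaining $m_j$ so large that $\sum_jm_j^{-2}\le1$. This shows $T(\lambda'-\xi,\eta)<\infty$. By Corol. IV.1, there is a $C$ with
$$\Pr(W_r(\lambda)>Cr)\to0, \tag{13}$$
and so $V(\lambda)>0$.

*Optimality below $\lambda^*$.* Apply (13) at a rate $\lambda_1\in(\lambda,\lambda^*)$. With probability tending to one, $\lambda t-F_r(-t,0)\le Cr-(\lambda_1-\lambda)t$ for all $t$. Only $t\le Cr/(\lambda_1-\lambda)$ can then matter in $W_r(\lambda)$. By part 1 of Lemma IV.1,
$$W_r(\lambda)/r\le\sup_x\,[\lambda x-f(x)]+o(1)$$
in probability. Parts 2 and 3 give $V(\lambda)\ge V^*(\lambda)$.

*Zero velocity above $\lambda^*$.* Choose $\lambda'\in(\lambda^*,\lambda)$, and let $\beta=\sup_{x>0}f(x)/x$. By part 2 of Lemma IV.1, it suffices to show $\beta\le\lambda'$. Suppose that $\beta>\lambda'$.

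Mark as type $j$ every interval of length exactly $2^j$ that is an outage at rate $\lambda'$. Then $P_j(m)\ge B_{\lambda'}(2^j,m)$. Fix a rational $\Lambda>0$ and a number $\delta>0$. By uniform convergence, $\varphi(k,t)\le\beta t+\delta k$ for all large $k$ and all $t\le2\Lambda k$. Since $\Gamma(\lambda')=\infty$, Lemma IV.4 provides a $\Lambda$-rich set whose minimum is so large that, by (10), this bound applies to every gap. Then (9) and (12) give
$$\varphi(2R,\Lambda R)\le\beta\Lambda R-(\beta-\lambda')\,c_0\Lambda R+\delta R .$$
Let $R\to\infty$ and $\delta\to0$. We obtain $f(x)/x\le\beta-c_0(\beta-\lambda')$ for $x=\Lambda/2$, and hence for all $x>0$ by continuity. This contradicts the definition of $\beta$. ∎

## V. Examples

### A. The Velocity Near Capacity

Let $M_L=\max_{0\le s\le t\le L}\,[q(t-s)-\xi(s,t]]$ be the largest deficit within $L$ slots.

**Corollary V.1.** *Suppose that for some $\gamma\in(0,1)$ and $p>1/(1-\gamma)$, we have $\mathbb EM_L\ge cL^\gamma$ and $\mathbb EM_L^p\le CL^{p\gamma}$ for all large $L$. Then $V(q-\varepsilon)$ and $V^*(q-\varepsilon)$ are both $\Theta(\varepsilon^{\gamma/(1-\gamma)})$ as $\varepsilon\to0$.*

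*Proof:* We have $\Pr(M_L>\eta L)\le H(L,1)\le\Pr(M_{2L}>\eta L)$. Put $L_0=\eta^{-1/(1-\gamma)}$. Markov's inequality gives
$$H(L,1)\le\min\{1,\ C(L_0/L)^{p(1-\gamma)}\}.$$
For small $\eta$, the Paley–Zygmund inequality gives $H(L,1)\ge c$ at some power of two $L\ge cL_0$. By (3), $T(\eta)=\Theta(L_0)$. Now apply Th. IV.1. ∎

Consider a link driven by an irreducible finite Markov chain, such as a Gilbert–Elliott link, with positive asymptotic variance. Its centered delivery count is a martingale with bounded increments plus a bounded remainder. The hypothesis thus holds with $\gamma=1/2$. The IV then vanishes linearly at capacity, as it does in the formula of [1].

### B. Renewal Bursts

Let $\xi$ be a stationary alternating renewal sequence. Erasure bursts have lengths distributed as $X$, and erasure-free runs have lengths distributed as $Y$. All lengths are independent positive integers with finite means, so $q=\mathbb EY/(\mathbb EX+\mathbb EY)$.

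Put $u_j=4^j\Pr(X>2^j)$. Condition (1) is equivalent to $\sum_ju_j^{2/3}<\infty$, and it implies $\mathbb EX^2<\infty$. We use the Fuk–Nagaev inequality [17]: for i.i.d. nonnegative variables of finite variance and $y>0$,
$$\Pr\Big(\sum_{i=1}^nX_i\ge n\,\mathbb EX+y\Big)\le n\Pr(X>y/2)+\Big(\frac{2en\operatorname{Var}X}{y^2}\Big)^2. \tag{14}$$

**Corollary V.2.** *For these links, if (1) holds then $V(\lambda)>0$ for all $\lambda\in(0,q)$. If (1) fails, then $V^*(\lambda)=0$ for all $\lambda\in(0,1]$.*

*Proof:* Assume (1), and let $\lambda<q$. Choose $\theta,\delta>0$ with $\theta\,\mathbb EY>\lambda$ and $\theta\,\mathbb EX<1-\lambda-\delta$. Put $n=\lceil\theta L\rceil$. If the block $[L]$ is an outage, then at least one of the following occurs:

- The first $n$ runs that begin after slot $1$ have total length below $\lambda L$.
- A burst in progress at slot $1$ has more than $\delta L$ slots left.
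- The first $n$ bursts that begin after slot $1$ have total length above $(1-\lambda-\delta)L$.

The first event has exponentially small probability. The second has probability at most $C\sum_{x\ge\lfloor\delta L\rfloor}\Pr(X>x)$. The third is bounded by (14). Hence, for some fixed $a$ and all large $j$,
$$v_j:=2^jB_\lambda(2^j,1)\le C2^{-j}+C\sum_{i\ge j-a}2^{j-i}u_i .$$
Subadditivity of $y\mapsto y^{2/3}$ gives $\sum_jv_j^{2/3}<\infty$. Moreover, $B_\lambda(L,m)\le mB_\lambda(L,1)$, and $\inf_m(m^{-2}+mv)\le3v^{2/3}$ for $v\le1$. Thus $\Gamma(\lambda)<\infty$.

Now suppose that (1) fails, and let $\lambda>0$ and $m\ge3$. A burst longer than $2L$ that begins in $[(m-2)L]$ erases one of the first $m$ blocks entirely. Among the first $n=\lfloor cmL\rfloor$ bursts that begin after slot $1$, one is that long with probability at least $\frac12\min\{1,n\Pr(X>2L)\}$.

Given the index of the first long burst, the earlier ones are stochastically smaller than $X$. By Markov's inequality, for small $c$ and large $L$, the long burst begins in $[(m-2)L]$ with conditional probability at least $1/2$. So
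$$B_\lambda(L,m)\ge c\min\{1,\ mL\Pr(X>2L)\}.$$
For large $j$, the $j$th term of (4) is therefore at least $c\min\{1,u_{j+1}^{2/3}\}$. Hence $\Gamma(\lambda)=\infty$. In both cases Th. IV.2 completes the proof. ∎

*Remark V.1.* Here $\Pr(\tau>L)=\mathbb E(X-L+1)^+/(\mathbb EX+\mathbb EY)$ for $L\ge1$. By Prop. III.1, a single packet has positive IV exactly when $\mathbb EX^2<\infty$. If $\Pr(X>x)\sim x^{-2}(\log x)^{-\kappa}$, a single packet thus needs $\kappa>1$, whereas a stream needs $\kappa>3/2$. For $1<\kappa\le3/2$, one packet travels at positive velocity and no stream does, however low its rate.

*Remark V.2.* The critical rate can lie strictly between zero and capacity. Take bursts that violate (1), and let each slot inside a burst succeed independently with probability $\lambda_0\in(0,1)$. At rates below $\lambda_0$, outages are exponentially rare. At rates above $\lambda_0$, a long block inside a burst is an outage with probability at least $1/2$, so the second half of the proof applies. Hence $\lambda^*=\lambda_0$, which is below the capacity of this link.

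## VI. Extensions and Related Settings

Lemmas IV.3 and IV.5 do not require binary rows. They also apply to the classical model in which each packet draws a fresh service time at each server.

Let $X_k(i)$ be i.i.d. copies of $X\ge0$. The time needed for $n$ initially present packets to pass $n$ servers in series is [10]
$$\mathcal L_n=\max_\pi\sum_{(i,k)\in\pi}X_k(i),$$
where $\pi$ ranges over the up-right lattice paths from $(1,1)$ to $(n,n)$. This is the planar last-passage time.

**Theorem VI.1.** *For i.i.d. nonnegative weights, $\mathbb E\mathcal L_n=O(n)$ if and only if (1) holds.*

*Proof:* Assume (1), and ignore the trivial case $X=0$. Take $z_k=X_k$ and $\eta=4\,\mathbb EX$. By (14),
$$H(L,1)\le\Pr\big(z(0,2L]>4L\,\mathbb EX\big)\le2L\Pr(X>L\,\mathbb EX)+CL^{-2}.$$
By (3), $T(z,\eta)<\infty$. Lemma IV.3 then gives $\mathbb EG_n=O(n)$.

Every site of a path, apart from the first, is entered by a step in the $i$ direction or by a step in the $k$ direction. The sites of the first kind have total weight at most $G_n$. Those of the second kind obey the same bound for the transposed array. Hence $\mathbb E\mathcal L_n\le\mathbb EX+2\,\mathbb EG_n=O(n)$.

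Suppose that (1) fails, and fix $A>0$. Mark a single site as type $j$ if its weight exceeds $A2^j$. Then $P_j(m)\ge\frac12\min\{1,m2^j\Pr(X>A2^j)\}$, and so
$$\sum_j\inf_m\,[m^{-2}+2^jP_j(m)]\ge c\sum_j\min\Big\{1,\big(4^j\Pr(X>A2^j)\big)^{2/3}\Big\}=\infty .$$
Apply Lemmas IV.4 and IV.5 with $\Lambda=1$. The selected sites lie on one up-right path, so $\mathbb E\mathcal L_R\ge c_0AR$ for arbitrarily large $R$. Since $A$ is arbitrary, $\mathbb E\mathcal L_n/n$ is unbounded. ∎

Condition (1) lies strictly between the necessary condition and the sufficient condition of [12], [13] quoted in Sec. I.

## VII. Discussion

### A. The Role of In-Order Transmission

The question of whether better-informed relays gain by abandoning packet order is raised in [1]. For periodic streams and vanishing failure probability, Th. IV.2 shows that they gain no velocity at any rate other than possibly $\lambda^*$. This holds for every stationary erasure law, even with coding and advance knowledge of all erasures. The converse assumes that a delivered slot carries at most $b$ bits about the data, so it does not cover extra signaling through data-dependent silence.

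### B. Constants and the Critical Rate

The constant $K$ produced by the proofs is large and has not been optimized. Th. IV.1 therefore identifies scaling laws and does not give accurate numerical values. The behavior at $\lambda=\lambda^*$ is left open, as is a closed form for the IV of Gilbert–Elliott links.

### C. Dependence Between Links

Independence between links enters the upper bound through the count of rows that meet a tube. It enters the lower bound through the row-by-row tests and through (12). It would be useful to know what replaces (2) when one obstacle or interferer disables many neighboring links at once.
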